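# Comparing Dirichlet priors with a fixed mean distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the mean of a Dirichlet process is shared by infinitely many other Dirichlet processes, one for each smaller concentration parameter. We ask how the choice among these priors affects inference on the mean. For Dirichlet processes on the real line we prove that they are totally ordered in the sense of Blackwell: at every sample size, a sample taken under a larger concentration can be simulated, jointly with the mean, from a sample taken under a smaller one. Under quadratic loss the gain is exact. Lowering the concentration changes the Bayes risk of every square integrable function of the mean as much as adding a random number of observations, whose law depends only on the two concentrations and the sample size. Both results rest on a closed formula for the joint law of two posterior draws of the mean. The formula also yields a necessary and sufficient condition for a law on $[0,1]$ to be a Dirichlet mean distribution with given concentration. For Pitman–Yor processes with discount $\sigma>1/2$, in contrast, passing to a smaller positive concentration may leave no base measure that reproduces the mean distribution.

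*MSC2020 subject classifications:* 60G57, 62B15, 60E15, 62F15.

*Keywords and phrases:* Bayes risk, comparison of experiments, convex order, Dirichlet process, Markov–Krein correspondence, Pitman–Yor process, random mean.

## 1. Introduction

Let $\tilde{\mathscr D}_\alpha$ be a Dirichlet process on $\mathbb R$ with parameter measure $\alpha=\theta P_0$, where $\theta>0$ is the concentration and $P_0$ the base measure (Ferguson, 1973). Its mean

$$M=\int x\,\tilde{\mathscr D}_\alpha(\mathrm dx)\tag{1}$$

exists exactly when $\int\log(1+|x|)\,\alpha(\mathrm dx)<\infty$ (Feigin and Tweedie, 1989), which we always assume. We denote its law by $Q_\alpha$. The distribution theory of (1) goes back to Cifarelli and Regazzini (1990) and is surveyed in Lijoi and Prünster (2009).

In prior elicitation one starts from the law $Q$ of the mean and looks for the prior (Kessler, Hoff and Dunson, 2015). Building on Romik (2004) and James, Roynette and Yor (2008), Gaffi, Lijoi and Prünster (2025) obtained explicit formulas for the base measure in this inverse problem. Their solution leaves the concentration free. For a uniform mean, for instance, they exhibit a base measure for each $\theta\in(0,2)$, and they show that there is none for $\theta\in(2,3)$.

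One is thus left with a family of nonparametric priors that express identical beliefs about the mean. The present work asks how they compare once data are collected. Is one of them more informative about the mean than another, whatever the decision problem, and by how much? We have not found this question in the literature.

We show that a smaller concentration is always more informative. Suppose that $\alpha$ and $\beta$ have total masses $\theta>\tau$ and that $Q_\alpha=Q_\beta$. For every $n$, there is a Markov kernel that turns $n$ observations from $\tilde{\mathscr D}_\beta$ into $n$ observations from $\tilde{\mathscr D}_\alpha$ while preserving the value of the mean (Theorems 3.7 and 3.11). The order is that of Blackwell (1953), with the rest of the random measure integrated out as a nuisance parameter (cf. Goel and DeGroot, 1979).

For quadratic loss we obtain an identity. Write $r_{\alpha,n}(g)=\mathbb E\operatorname{Var}(g(M)\mid X_1,\dots,X_n)$. Then, for all $g\in L^2(Q_\alpha)$,

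$$r_{\beta,n}(g)=\mathbb E\big[r_{\alpha,n+K}(g)\big],\tag{2}$$

where $K$ has a beta negative binomial law depending only on $(\tau,\theta,n)$ (Theorem 4.1).

The starting point is a formula for two independent draws $M',M''$ from the posterior of the mean after $n$ observations. If $\widehat Q$ is the characteristic function of $Q_\alpha$, then

$$\mathbb E\,\mathrm e^{\mathrm i(sM'+tM'')}=\mathbb E\big[\widehat Q(a)\,\widehat Q(b)\big],\qquad a+b=s+t,\quad ab=Wst,\quad W\sim\mathrm{beta}(\theta,n).\tag{3}$$

The base measure does not appear in (3). This also lets us decide, for any $\theta>0$ and any law $Q$ on $[0,1]$, whether a base measure exists (Theorem 3.5).

The closest comparison results keep the base measure fixed, so that the law of the mean changes with $\theta$. Letac and Piccioni (2018) prove that $Q_{\theta P_0}$ decreases in convex order as $\theta$ grows. Yu (2011) proves that the value of a Dirichlet bandit decreases with the prior weight, and our Lemma 3.9 resembles his convexity lemma in its induction on the number of observations. Bayraktar and Wang (2026) compare, in one-parameter exponential families, the updates of a posterior statistic started from the same value. Here the whole prior law of the parameter is matched, and whole posterior laws are compared.

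One ingredient is known: the concentration can always be lowered without changing $Q$. Mergny (2026) identifies Dirichlet means with the universally prestarlike functions of Ruscheweyh, Salinas and Sugawa (2009), and in those terms this is an inclusion theorem of Suffridge (1976). It is also implicit in the high-temperature projections of Benaych-Georges, Cuenca and Gorin (2022). We recover it in one line, but the comparison needs a conditional version (Lemma 3.8). The coordinates $(s+t,st)$ in (3) are those of Bondesson's (1992) hyperbolic complete monotonicity; see Kloster (2026) for the real line. Pairs of independent means enter the study of the Dirichlet variance in Cifarelli and Melilli (2000); see also Dolera and Favaro (2026).

Section 2 collects preliminaries. Section 3 contains the main results and the Pitman–Yor case. Section 4 applies them to estimation.

## 2. Dirichlet means and their posterior distributions

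Until Section 3.4 all parameter measures live on $[0,1]$. Let $\mathscr P$ be the set of probability measures on $[0,1]$, let $\mathbb F_\theta$ be the set of measures on $[0,1]$ with mass $\theta$, and put $\mathbb M_\theta=\{Q_\alpha:\alpha\in\mathbb F_\theta\}$.

### 2.1. Means

For a compactly supported law $Q$ with moments $m_k(Q)$, put $\phi_Q(s)=\int \mathrm e^{sy}Q(\mathrm dy)$ and, for $s$ near zero,

$$F_\theta[Q](s)=\int(1-sy)^{-\theta}Q(\mathrm dy)=\sum_{k\ge0}\frac{(\theta)_k}{k!}\,m_k(Q)\,s^k .\tag{4}$$

Here $(\theta)_k$ is the rising factorial. The function $F_\theta[Q]$ determines $Q$. The Cifarelli–Regazzini identity reads

$$F_\theta[Q_\alpha](s)=\exp\Big\{-\int\log(1-sx)\,\alpha(\mathrm dx)\Big\},\qquad\alpha\in\mathbb F_\theta .\tag{5}$$

In particular, $\theta$ and $Q_\alpha$ determine $\alpha$.

### 2.2. Posterior updating

Given a sample $X_1,\dots,X_n$ from $\tilde{\mathscr D}_\alpha$, put $\alpha_n=\alpha+\sum_{i\le n}\delta_{X_i}$. The posterior law of $M$ is $Q_{\alpha_n}$, and the predictive law of $X_{n+1}$ is $\alpha_n/(\theta+n)$.

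For $Q\in\mathscr P$ and $x\in\mathbb R$, let $S_{\theta,x}Q$ be the law of $VM+(1-V)x$, where $M\sim Q$ and $V\sim\mathrm{beta}(\theta,1)$ are independent. Since $\mathbb E(Vu+(1-V)v)^{-\theta-1}=u^{-\theta}v^{-1}$ for $u,v>0$,

$$F_{\theta+1}[S_{\theta,x}Q](s)=\frac{F_\theta[Q](s)}{1-sx}.\tag{6}$$

Hence $S_{\theta,x}Q_\alpha=Q_{\alpha+\delta_x}$. Moreover, $m_k(S_{\theta,x}Q)$ is a polynomial in $x$ of exact degree $k$, so these moments form a basis of the polynomials.

For $Q,Q^*\in\mathscr P$ there is therefore a unique linear functional $L=L^\theta_{Q,Q^*}$ on polynomials in $x$ such that

$$L\big[m_k(S_{\theta,x}Q)\big]=m_k(Q^*),\qquad k\ge0 .$$

By (6), it is given by

$$\sum_{k\ge0}L[x^k]\,s^k=\frac{F_{\theta+1}[Q^*](s)}{F_\theta[Q](s)} .\tag{7}$$

We write $L^\theta_Q$ when $Q^*=Q$. As $F_{\theta+1}[Q]=F_\theta[Q]+sF_\theta[Q]'/\theta$, formula (7) gives

$$\log F_\theta[Q](s)=\theta\sum_{k\ge1}L^\theta_Q[x^k]\,\frac{s^k}{k}.\tag{8}$$

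LEMMA 2.1. *(a) If $L=L^\theta_{Q,Q^*}$ is nonnegative on squares, then $L$ is integration against some $\pi\in\mathscr P$, and $Q^*=\int S_{\theta,x}Q\,\pi(\mathrm dx)$.*

*(b) For $P_0\in\mathscr P$, the functional $L^\theta_Q$ is integration against $P_0$ if and only if $Q=Q_{\theta P_0}$.*

PROOF. (a) By Hamburger's theorem, $L$ is integration against a probability measure $\pi$ on $\mathbb R$. The series (7) converges near zero, so $\pi$ has compact support. Then $Q^*$ and $\int S_{\theta,x}Q\,\pi(\mathrm dx)$ have compact supports and equal moments, hence they coincide. Since $x$ belongs to the support of $S_{\theta,x}Q$, the measure $\pi$ is carried by $[0,1]$.

(b) Compare (8) with (5). ∎

### 2.3. Comparison of experiments

Let $\tilde P$ and $\tilde P'$ be random probability measures on $\mathbb R$ whose means have the same law.

DEFINITION 2.2. We write $\tilde P'\succeq_n\tilde P$ if there is a Markov chain $M\to\mathbf Y\to\mathbf X$ such that $(M,\mathbf Y)$ is distributed as the mean of $\tilde P'$ together with a sample of size $n$ from $\tilde P'$, and $(M,\mathbf X)$ is distributed as the corresponding pair for $\tilde P$.

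In that case, every decision problem whose loss depends only on the mean and the action has no larger Bayes risk under $\tilde P'$ than under $\tilde P$. We use the following standard criterion.

LEMMA 2.3. *Let $\Pi$ and $\Pi'$ be the random posterior laws of the mean after $n$ observations under $\tilde P$ and $\tilde P'$. If they can be coupled so that $\mathbb E[\Pi'\mid\Pi]=\Pi$, then $\tilde P'\succeq_n\tilde P$. When they take values in $\mathscr P$, such a coupling exists provided that $\mathbb E\Psi(\Pi)\le\mathbb E\Psi(\Pi')$ for every*

$$\Psi(Q)=\psi\big(m_1(Q),\dots,m_d(Q)\big),\tag{9}$$

*where $d\ge1$ and $\psi$ is a polynomial that is convex on $[0,1]^d$.*

PROOF. Given $(\Pi,\Pi')$, make three independent draws: $\mathbf X$ from the conditional law of the $\tilde P$-sample given its posterior $\Pi$, $\mathbf Y$ from that of the $\tilde P'$-sample given $\Pi'$, and $M$ from $\Pi'$. The law of $M$ given $(\mathbf X,\mathbf Y)$ is $\Pi'$, a function of $\mathbf Y$. Its law given $\mathbf X$ is $\mathbb E[\Pi'\mid\Pi]=\Pi$. This is the required chain.

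A continuous convex function on the compact set $\mathscr P$ is a uniform limit of finite maxima of maps $Q\mapsto\int f\,\mathrm dQ$ with $f$ polynomial. Each such maximum is a convex function of finitely many moments. It can be approximated uniformly on the cube by a smooth strongly convex function, and the latter in $C^2$ by polynomials. The inequality therefore extends to all continuous convex $\Psi$. By Cartier's theorem, this is equivalent to the existence of the coupling (Cartier, Fell and Meyer, 1964; Strassen, 1965). ∎

## 3. Varying the concentration at a fixed mean distribution

REMARK 3.1. The results also cover linear functionals $\int h\,\mathrm d\tilde{\mathscr D}_\alpha$ on general spaces. The posterior of such a functional depends on the data only through the values $h(X_i)$, which form a sample from a Dirichlet process with parameter $\alpha\circ h^{-1}$.

### 3.1. Two posterior draws

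Let $J_{\alpha,n}=\mathbb E[Q_{\alpha_n}\otimes Q_{\alpha_n}]$ be the joint law of two conditionally independent draws from the posterior, and let $H_{\alpha,n}(s,t)$ be its moment generating function. For $w\in[0,1]$, let $a_w$ and $b_w$ be the two numbers with

$$a_w+b_w=s+t,\qquad a_wb_w=w\,st .$$

They are real when $s$ and $t$ are real.

THEOREM 3.2. *Let $\alpha\in\mathbb F_\theta$, $n\ge1$ and $W\sim\mathrm{beta}(\theta,n)$. For all complex $s,t$,*

$$H_{\alpha,n}(s,t)=\mathbb E\big[\phi_{Q_\alpha}(a_W)\,\phi_{Q_\alpha}(b_W)\big].\tag{10}$$

We first set up some notation. A symmetric entire function $f(s,t)$ is a power series in $z=s+t$ and $q=st$, and $f(a_w,b_w)$ is obtained by replacing $q$ with $wq$. Define

$$T_{\theta,n}f=\mathbb Ef(a_W,b_W),\qquad W\sim\mathrm{beta}(\theta,n),$$

and $T_{\theta,0}f=f$. This operator multiplies the coefficient of $z^iq^j$ by $(\theta)_j/(\theta+n)_j$. Hence

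$$T_{\theta,n+1}=T_{\theta+n,1}T_{\theta,n}=T_{\theta+1,n}T_{\theta,1}.\tag{11}$$

For compactly supported laws $Q^*$ and $Q$, define the symmetric entire function

$$[Q^*,Q](s,t)=\frac{s\,\phi_{Q^*}(s)\phi_Q(t)-t\,\phi_Q(s)\phi_{Q^*}(t)}{s-t}.$$

Each of its Taylor coefficients is linear in finitely many moments of $Q^*$, and $[Q,Q]=\phi_Q(s)\phi_Q(t)$.

Call a series $\sum c_{ij}s^it^j/(i!\,j!)$ *positive* if the matrix $(c_{ij})$ is positive semidefinite. Every $H_{\alpha,n}$ is positive, since its coefficients are $c_{ij}=\mathbb E[m_i(Q_{\alpha_n})m_j(Q_{\alpha_n})]$.

LEMMA 3.3. *Let $Q,Q^*\in\mathscr P$, $\theta>0$ and $Q_x=S_{\theta,x}Q$. Then*

$$\phi_{Q_x}(s)\phi_{Q_x}(t)=T_{\theta,1}[Q_x,Q],\tag{12}$$

*and, coefficient by coefficient,*

$$L^\theta_{Q,Q^*}\big[\phi_{Q_x}(s)\phi_{Q_x}(t)\big]=T_{\theta,1}[Q^*,Q].\tag{13}$$

*In particular, $L^\theta_{Q,Q^*}$ is nonnegative on squares if and only if $T_{\theta,1}[Q^*,Q]$ is positive.*

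PROOF. Comparing coefficients in (6) gives $(\theta+k)m_k(Q_x)-kx\,m_{k-1}(Q_x)=\theta m_k(Q)$, that is,

$$s\phi_{Q_x}'(s)+(\theta-sx)\phi_{Q_x}(s)=\theta\phi_Q(s).$$

Let $f=\phi_{Q_x}(s)\phi_{Q_x}(t)$. When this equation is used in $st(\partial_s-\partial_t)f$, the two terms $stxf$ cancel, and

$$st(\partial_s-\partial_t)f=\theta(t-s)\big([Q_x,Q]-f\big).$$

On symmetric functions $\partial_s-\partial_t=(t-s)\partial_q$. Thus $(\theta+q\partial_q)f=\theta[Q_x,Q]$, which is (12). Applying $L^\theta_{Q,Q^*}$ gives (13). The last assertion holds because the polynomials $x\mapsto m_k(Q_x)$ form a basis. ∎

PROOF OF THEOREM 3.2. Apply (13) with $\theta+n$ in place of $\theta$ and with $Q=Q^*=Q_{\alpha_n}$. By Lemma 2.1(b), the functional is integration against the predictive law. Taking expectations gives $H_{\alpha,n+1}=T_{\theta+n,1}H_{\alpha,n}$. Now use (11) and $H_{\alpha,0}=[Q_\alpha,Q_\alpha]$. ∎

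Applying the theorem to $\alpha+\delta_x$, and then (12) and (11), gives the conditional version

$$H_{\alpha+\delta_x,k}=T_{\theta,k+1}[Q_{\alpha+\delta_x},Q_\alpha],\qquad k\ge0.\tag{14}$$

### 3.2. Admissible concentration parameters

For $0<\tau<\theta$ and $n\ge1$, with $\mathrm B$ the beta function, put

$$p_k=p_k(\tau,\theta,n)=\frac{(\theta-\tau)_k}{k!}\,\frac{\mathrm B(\theta,n+k)}{\mathrm B(\tau,n)},\qquad k\ge0 .\tag{15}$$

The expansion $w^{\tau-\theta}=\sum_k(\theta-\tau)_k(1-w)^k/k!$ shows that the $\mathrm{beta}(\tau,n)$ law is the mixture of the $\mathrm{beta}(\theta,n+k)$ laws with weights $p_k$. Hence the $p_k$ sum to one, and

$$T_{\tau,n}=\sum_{k\ge0}p_k\,T_{\theta,n+k}.\tag{16}$$

THEOREM 3.4. *Let $\alpha\in\mathbb F_\theta$ and $0<\tau<\theta$. There is a unique $\beta\in\mathbb F_\tau$ with $Q_\beta=Q_\alpha$. For every $n\ge1$,*

$$J_{\beta,n}=\sum_{k\ge0}p_k(\tau,\theta,n)\,J_{\alpha,n+k}.\tag{17}$$

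PROOF. Let $Q=Q_\alpha$. By (10) and (16), $T_{\tau,1}[Q,Q]=\sum_kp_k(\tau,\theta,1)H_{\alpha,1+k}$, which is positive. Lemmas 3.3 and 2.1 then produce $\beta$. Identity (17) follows from (10) and (16). ∎

The positivity used in this proof has an explicit form. Let $M_1,M_2\sim Q$, let $\xi,\xi'$ be uniform on the unit sphere of $\mathbb R^3$, and take all four independent. With $\xi_1$ the first coordinate of $\xi$, put

$$M_\xi=\frac{M_1+M_2}2+\frac{M_1-M_2}2\,\xi_1,\qquad\omega=\frac{|\xi-\xi'|^2}4 .$$

The variable $\omega$ is uniform on $[0,1]$.

THEOREM 3.5. *Let $Q\in\mathscr P$ and $\theta>0$. Then $Q\in\mathbb M_\theta$ if and only if, for every real polynomial $f$,*

$$\mathbb E\big[(M_1-M_2)^2\,|\xi-\xi'|^{2\theta}f(M_\xi)f(M_{\xi'})\big]\ge0 .\tag{18}$$

PROOF. Let $s,t$ be real, and put $\Delta=(M_1-M_2)/2$ and $\rho_w^2=(s+t)^2-4wst$. By symmetry of $(M_1,M_2)$,

$$\phi_Q(a_w)\phi_Q(b_w)=\mathbb E\big[\mathrm e^{(s+t)(M_1+M_2)/2}\cosh(\Delta\rho_w)\big].$$

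Also,

$$-\partial_w\cosh(\Delta\rho_w)=2st\Delta^2\,\frac{\sinh(\Delta\rho_w)}{\Delta\rho_w}.$$

Given $\omega=w$, the vector $s\xi+t\xi'$ is uniform on the sphere of radius $\rho_w$. The last ratio is therefore the conditional expectation of $\mathrm e^{\Delta(s\xi_1+t\xi_1')}$. For $w_0\le w_1$ we obtain

$$\phi_Q(a_{w_0})\phi_Q(b_{w_0})-\phi_Q(a_{w_1})\phi_Q(b_{w_1})=\tfrac12\mathbb E\big[(M_1-M_2)^2\,s\mathrm e^{sM_\xi}\,t\mathrm e^{tM_{\xi'}}\mathbf 1_{\{w_0<\omega\le w_1\}}\big].\tag{19}$$

Take $w_1=1$ and average over $w_0\sim\mathrm{beta}(\theta,1)$. Comparing Taylor coefficients, the quadratic form of $T_{\theta,1}[Q,Q]$, evaluated at the coefficients of a polynomial $g$, equals

$$\Big(\int g\,\mathrm dQ\Big)^2+\tfrac12\mathbb E\big[(M_1-M_2)^2\,\omega^\theta g'(M_\xi)g'(M_{\xi'})\big].$$

Adding a constant to $g$ removes the first term and does not alter the second. So (18) is equivalent to the positivity of $T_{\theta,1}[Q,Q]$. By Lemmas 3.3 and 2.1, this is equivalent to $Q\in\mathbb M_\theta$. ∎

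COROLLARY 3.6. *For nondegenerate $Q\in\mathscr P$, the set $\{\theta:Q\in\mathbb M_\theta\}$ is either empty or an interval $(0,\theta^*(Q)]$ with $\theta^*(Q)<\infty$. If $\beta\in\mathbb F_\tau$ has finite support with at least two points, then $\theta^*(Q_\beta)=\tau$.*

PROOF. The set is an initial interval by Theorem 3.4, and it is closed in $(0,\infty)$ by (18). It is bounded because $\operatorname{Var}Q_{\theta P_0}=\operatorname{Var}(P_0)/(\theta+1)\le1/(4(\theta+1))$.

Suppose that $Q_\beta=Q_\alpha$ with $\alpha\in\mathbb F_\theta$ and $\theta>\tau$. Choose a nonzero polynomial $g$ with $\int g\,\mathrm dQ_{\beta+\delta_y}=0$ at every atom $y$ of $\beta$. Integrating $g\otimes g$ in (17), with $n=1$, gives $\mathbb E[g(M)\mid X_1,\dots,X_k]=0$ under $\alpha$ for all $k$. By martingale convergence $g(M)=0$ almost surely. This is impossible, since $Q_\beta$ has no atoms. ∎

### 3.3. Blackwell ordering of Dirichlet processes

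THEOREM 3.7. *Let $\alpha\in\mathbb F_\theta$ and $\beta\in\mathbb F_\tau$ satisfy $Q_\alpha=Q_\beta$, with $\tau<\theta$. Then $\tilde{\mathscr D}_\beta\succeq_n\tilde{\mathscr D}_\alpha$ for every $n\ge1$. If $Q_\alpha$ is nondegenerate, the reverse relation fails for every $n\ge1$.*

The proof needs two lemmas. The first settles the case of one observation.

LEMMA 3.8. *Under the assumptions of Theorem 3.7, there is a Markov kernel $R$ on $[0,1]$ such that, for all $x\in[0,1]$,*

$$Q_{\alpha+\delta_x}=\int Q_{\beta+\delta_y}\,R(x,\mathrm dy).$$

*It satisfies $\int R(x,\cdot)\,\alpha(\mathrm dx)/\theta=\beta/\tau$.*

PROOF. Let $Q=Q_\alpha$ and $Q^*=Q_{\alpha+\delta_x}$. By (16) and (14),

$$T_{\tau,1}[Q^*,Q]=\sum_{k\ge0}p_k(\tau,\theta,1)\,H_{\alpha+\delta_x,k},$$

which is positive. By Lemmas 3.3 and 2.1(a), $L^\tau_{Q,Q^*}$ is integration against a law $R(x,\cdot)\in\mathscr P$ that satisfies the first identity. By (7), its moments are polynomials in $x$, so $R$ is a kernel.

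Averaging $Q^*$ over $x\sim\alpha/\theta$ gives $Q$. The average of $R(x,\cdot)$ therefore represents $L^\tau_Q$, and it equals $\beta/\tau$ by Lemma 2.1(b). ∎

This lemma cannot simply be iterated, because a mixture of the laws $Q_{\beta+\delta_y}$ does not come from a mixture of the parameter measures. We instead vary the concentration continuously.

Fix $\Psi$ as in (9). For all $Q\in\mathscr P$ and $\theta>0$, whether or not $Q\in\mathbb M_\theta$, define

$$V_0(\theta,Q)=\Psi(Q),\qquad V_{n+1}(\theta,Q)=L^\theta_Q\big[x\mapsto V_n(\theta+1,S_{\theta,x}Q)\big].\tag{20}$$

By induction, using (6) and (8), $V_n(\theta,Q)$ is a polynomial in finitely many moments of $Q$. Its degree and the number of moments are bounded independently of $\theta$, and its coefficients are smooth in $\theta>0$. In particular, the argument of $L^\theta_Q$ in (20) is a polynomial in $x$. By Lemma 2.1(b),

$$V_n(\theta,Q_\alpha)=\mathbb E\,\Psi(Q_{\alpha_n}),\qquad\alpha\in\mathbb F_\theta .$$

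LEMMA 3.9. *Let $\alpha\in\mathbb F_\theta$ and $x,y\in[0,1]$, and put $Q^\eta_\alpha=(1-\eta)Q_{\alpha+\delta_x}+\eta Q_{\alpha+\delta_y}$. For every $n\ge0$, the map $\eta\mapsto V_n(\theta+1,Q_\alpha^\eta)$ is convex on $[0,1]$.*

PROOF. We use induction on $n$, simultaneously for all $\theta$ and $\alpha$. The case $n=0$ is the convexity of $\Psi$.

Put $\zeta=(1-\eta)y+\eta x$. By (6),

$$F_{\theta+1}[Q^\eta_\alpha](s)=F_\theta[Q_\alpha](s)\,\frac{1-s\zeta}{(1-sx)(1-sy)}.$$

By (8), $L^{\theta+1}_{Q_\alpha^\eta}$ is then integration against the signed measure $(\alpha+\delta_x+\delta_y-\delta_\zeta)/(\theta+1)$. A second use of (6) shows that

$$S_{\theta+1,v}Q_\alpha^\eta=Q^\eta_{\alpha+\delta_v}\quad(v\in[0,1]),\qquad S_{\theta+1,\zeta}Q^\eta_\alpha=Q_{\alpha+\delta_x+\delta_y}.$$

Consequently,

$$(\theta+1)V_{n+1}(\theta+1,Q^\eta_\alpha)=\int V_n(\theta+2,Q^\eta_{\alpha+\delta_v})\,(\alpha+\delta_x+\delta_y)(\mathrm dv)-V_n(\theta+2,Q_{\alpha+\delta_x+\delta_y}).$$

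The integral is convex in $\eta$ by the induction hypothesis. The subtracted term does not depend on $\eta$. ∎

PROOF OF THEOREM 3.7. By Lemma 2.3, it suffices to prove that

$$V_n(\tau,Q)\ge V_n(\theta,Q)\qquad\text{for all }0<\tau<\theta\text{ and }Q\in\mathbb M_\theta .\tag{21}$$

For $n=0$ there is equality. Assume (21) for some $n$.

Fix $Q=Q_\alpha$ with $\alpha\in\mathbb F_\theta$. For $\tau\in[\theta/2,\theta)$, take $\beta$ from Theorem 3.4 and $R$ from Lemma 3.8. Write $V_n(\tau+1,\cdot)$ as a polynomial $U$ in the first $D$ moments. Its Hessian is bounded on $[0,1]^D$, uniformly in $\tau$.

Let $\mathbf a_x$ and $\mathbf b_x$ be the vectors of the first $D$ moments of $Q_{\alpha+\delta_x}=S_{\theta,x}Q$ and of $Q_{\beta+\delta_x}=S_{\tau,x}Q$. By (4) and (6), $|\mathbf a_x-\mathbf b_x|=O(\theta-\tau)$, uniformly in $x\in[0,1]$.

Lemma 3.9, applied to $\beta$, gives

$$U(\mathbf b_y)\ge U(\mathbf b_x)+\nabla U(\mathbf b_x)\cdot(\mathbf b_y-\mathbf b_x),\qquad x,y\in[0,1].$$

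Integrate against $R(x,\mathrm dy)$, which averages $\mathbf b_y$ to $\mathbf a_x$. By Taylor's formula,

$$\int U(\mathbf b_y)R(x,\mathrm dy)\ge U(\mathbf b_x)+\nabla U(\mathbf b_x)\cdot(\mathbf a_x-\mathbf b_x)\ge U(\mathbf a_x)-C(\theta-\tau)^2,$$

with $C$ independent of $x$ and $\tau$. Since $Q_{\alpha+\delta_x}\in\mathbb M_{\theta+1}$, the induction hypothesis yields

$$U(\mathbf a_x)=V_n(\tau+1,Q_{\alpha+\delta_x})\ge V_n(\theta+1,Q_{\alpha+\delta_x}).$$

Now integrate against $\alpha(\mathrm dx)/\theta$. By (20) and the last assertion of Lemma 3.8,

$$V_{n+1}(\tau,Q)\ge V_{n+1}(\theta,Q)-C(\theta-\tau)^2 .$$

Letting $\tau\uparrow\theta$ shows that $\partial_\theta V_{n+1}(\theta,Q)\le0$ whenever $Q\in\mathbb M_\theta$. By Theorem 3.4, the derivative is then nonpositive on all of $(0,\theta]$. This proves (21) for $n+1$.

Finally, the coefficient of $st$ in (10) gives

$$\mathbb E\operatorname{Var}(M\mid X_1,\dots,X_n)=\frac{\theta}{\theta+n}\operatorname{Var}Q .$$

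This is strictly increasing in $\theta$ when $Q$ is nondegenerate, which excludes the reverse relation. ∎

The next corollary is a counterpart, for the inverse problem, of the convex order theorem of Letac and Piccioni (2018).

COROLLARY 3.10. *For $n=1$, the chain in Theorem 3.7 satisfies $\mathbb E[X\mid Y]=Y$. Hence, for fixed $Q\in\mathscr P$, the base measure increases in convex order with the concentration.*

PROOF. We have $\mathbb E[X\mid M]=M=\mathbb E[Y\mid M]$. By the Markov property, for every polynomial $g$,

$$0=\mathbb E[(X-Y)g(M)]=\mathbb E\Big[(X-Y)\int g\,\mathrm dQ_{\beta+\delta_Y}\Big].$$

As $g$ varies, the inner integral ranges over all polynomials in $Y$. ∎

### 3.4. Unbounded support

THEOREM 3.11. *Let $\alpha$ be a measure on $\mathbb R$ with mass $\theta$ and finite logarithmic moment, and let $0<\tau<\theta$. There is a unique measure $\beta$ with mass $\tau$ and finite logarithmic moment such that $Q_\beta=Q_\alpha$. For every $n\ge1$, formulas (3) and (17) hold and $\tilde{\mathscr D}_\beta\succeq_n\tilde{\mathscr D}_\alpha$.*

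PROOF. By an affine change of variable, the previous results hold on any compact interval. Let $\alpha^\ell$ be the image of $\alpha$ under the projection onto $[-\ell,\ell]$. Dominated convergence in (1) gives $Q_{\alpha^\ell}\Rightarrow Q_\alpha$. Let $\beta^\ell$ have mass $\tau$ and the same mean law as $\alpha^\ell$.

We use Lemma 3.3 of Mergny (2026): if Dirichlet mean laws with a common concentration converge weakly to a probability measure, then the limit is a Dirichlet mean law with that concentration, for a unique parameter measure, and the parameter measures converge weakly to it. This gives $\beta$, with $\beta^\ell\Rightarrow\beta$.

The law of the sample is weakly continuous in the parameter measure. The posterior $S_{\theta+n-1,X_n}\cdots S_{\theta,X_1}Q$ is jointly continuous in $Q$ and the sample. Hence the laws of the random posteriors converge under both sequences. Formula (3), which is (10) at imaginary arguments, therefore passes to the limit. It implies (17) by the beta mixture behind (16).

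By (21), the posteriors for $\alpha^\ell$ and $\beta^\ell$ admit couplings as in Lemma 2.3. These couplings are tight. Any limit satisfies $\mathbb E[G(\Pi)\int f\,\mathrm d(\Pi'-\Pi)]=0$ for all bounded continuous $f$ and $G$, so Lemma 2.3 applies. ∎

### 3.5. Pitman–Yor processes

Let $\tilde P_{\sigma,\theta}$ be a Pitman–Yor process with discount $\sigma\in(0,1)$, concentration $\theta>0$ and base measure $P_0\in\mathscr P$. James, Lijoi and Prünster (2008) showed that its mean is distributed as a Dirichlet mean with concentration $\theta$. The construction behind that identity also orders the experiments.

PROPOSITION 3.12. *Let $P_0$ be nondegenerate. For every $\tau\in(0,\theta]$ there is $\beta\in\mathbb F_\tau$ such that $Q_\beta$ is the law of the mean of $\tilde P_{\sigma,\theta}$, and $\tilde{\mathscr D}_\beta\succeq_n\tilde P_{\sigma,\theta}$ for all $n$.*

PROOF. By Proposition 22 of Pitman and Yor (1997), we may write $\tilde P_{\sigma,\theta}=\sum_iw_i\tilde P_i$. Here $(w_i)$ is Poisson–Dirichlet with parameter $\theta$, and the $\tilde P_i$ are normalized $\sigma$-stable processes with base $P_0$, all independent.

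Let $Z_i$ be the mean of $\tilde P_i$. Its law has no atoms, because the integral of $x-z$ against the underlying stable random measure is a nondegenerate stable variable for each $z$. The Dirichlet process $\sum_iw_i\delta_{Z_i}$ has the same mean as $\tilde P_{\sigma,\theta}$.

Draw labels $I_1,\dots,I_n$ from $(w_i)$, set $Y_j=Z_{I_j}$, and draw $X_j$ from $\tilde P_{I_j}$. The $Z_i$ are distinct, so ties among the $Y_j$ identify ties among the labels. Given the weights, the labels and all the $Z_i$, the law of $\mathbf X$ therefore depends only on $\mathbf Y$. This proves the case $\tau=\theta$. Theorems 3.4 and 3.7 give the rest. ∎

Within the Pitman–Yor family, however, even the existence part of Theorem 3.4 can fail.

PROPOSITION 3.13. *Let $1/2<\sigma<1$, $0<\tau<\theta$ and $P_0=(1-p)\delta_0+p\delta_1$. For all sufficiently small $p>0$, no base measure in $\mathscr P$ gives $\tilde P_{\sigma,\tau}$ the same mean distribution as $\tilde P_{\sigma,\theta}$.*

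PROOF. Suppose that such base measures $P_p$ exist along a sequence $p\downarrow0$. Put $\ell=p^{-1/\sigma}$ and $A_p(s)=\int(1+s\ell x)^\sigma P_p(\mathrm dx)$ for $s>0$. We use the identity of Tsilevich (1999) for the mean $M$ of $\tilde P_{\sigma,\theta}$:

$$\mathbb E(1+sM)^{-\theta}=\Big\{\int(1+sx)^\sigma P_0(\mathrm dx)\Big\}^{-\theta/\sigma}.$$

If $B\sim\mathrm{beta}(\tau,\theta-\tau)$, then $\mathbb E(1+yB)^{-\theta}=(1+y)^{-\tau}$. Applying the identity at both concentrations,

$$A_p(s)^{-\tau/\sigma}=\mathbb E\big\{1-p+p(1+s\ell B)^\sigma\big\}^{-\theta/\sigma}\longrightarrow\mathbb E(1+s^\sigma B^\sigma)^{-\theta/\sigma}.$$

Thus $A_p(s)\to A(s)=f(s^\sigma)$, where

$$f(v)=\big\{\mathbb E(1+vB^\sigma)^{-\theta/\sigma}\big\}^{-\sigma/\tau}=1+c_1v+c_2v^2+\cdots$$

near zero. The $A_p$ are concave and $A$ is differentiable on $(0,\infty)$, so $A_p'\to A'$.

The functions $A_p-sA_p'/\sigma=\int(1+s\ell x)^{\sigma-1}P_p(\mathrm dx)$ are convex. Hence so is their limit

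$$A(s)-sA'(s)/\sigma=1-c_2s^{2\sigma}+O(s^{3\sigma}).$$

Since $2\sigma>1$, this function has slope zero at the origin, and convexity forces $c_2\le0$.

On the other hand, put $b_k=\mathbb EB^{k\sigma}$. Expanding $f$ gives

$$c_2=\frac{\theta^2b_1^2}{2\sigma\tau}\Big\{1+\frac\sigma\tau-\Big(1+\frac\sigma\theta\Big)\frac{b_2}{b_1^2}\Big\}.$$

Inserting the beta moments shows that $c_2$ has the sign of $\kappa(\tau)-\kappa(\theta)$, where

$$\kappa(t)=\frac{\Gamma(t+\sigma)\,\Gamma(t+1+\sigma)}{\Gamma(t+1)\,\Gamma(t+2\sigma)}.$$

The numbers $1$ and $2\sigma$ lie strictly between $\sigma$ and $1+\sigma$, and the two pairs have the same sum. Strict concavity of the digamma function gives $(\log\kappa)'<0$. Hence $c_2>0$, a contradiction. ∎

We do not know whether the concentration can always be lowered when $0<\sigma\le1/2$.

## 4. Application to the estimation of functions of the mean

Recall that $r_{\alpha,n}(g)$ is the Bayes risk for estimating $g(M)$ under quadratic loss from $n$ observations.

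THEOREM 4.1. *(a) Let $\alpha$ and $\beta$ be as in Theorem 3.11, let $n\ge1$, and let $K$ have the law (15). For every $g\in L^2(Q_\alpha)$,*

$$r_{\beta,n}(g)=\mathbb E\big[r_{\alpha,n+K}(g)\big]\le r_{\alpha,n}(g).$$

*The inequality is strict unless $r_{\alpha,n}(g)=0$.*

*(b) Let $\alpha\in\mathbb F_\theta$ and $g\in C^1([0,1])$. In the notation of Theorem 3.5, with $Q=Q_\alpha$ and an independent $W\sim\mathrm{beta}(\theta,n)$,*

$$r_{\alpha,n}(g)=\tfrac12\,\mathbb E\big[(M_1-M_2)^2g'(M_\xi)g'(M_{\xi'})\mathbf 1_{\{\omega\le W\}}\big].$$

PROOF. (a) We have $r_{\alpha,n}(g)=\frac12\int(g(y)-g(y'))^2J_{\alpha,n}(\mathrm dy,\mathrm dy')$, so the identity follows from (17). By martingale convergence, $r_{\alpha,n}(g)$ decreases to zero as $n\to\infty$. All the $p_k$ are positive, which gives the inequality and its strictness.

(b) By (10), the expected posterior covariance of $\mathrm e^{sM}$ and $\mathrm e^{tM}$ is $\phi_Q(s+t)-\mathbb E[\phi_Q(a_W)\phi_Q(b_W)]$. Apply (19) with $w_0=0$ and $w_1=W$. Comparing Taylor coefficients proves the formula for polynomials, and these are dense in $C^1([0,1])$. ∎

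By part (b), risks can be computed from the elicited law $Q$ without finding the base measure. We conclude with three examples.

EXAMPLE (Uniform case). The uniform law is $Q_\alpha$ for $\alpha=\delta_0+\delta_1$, so $\theta^*=2$ by Corollary 3.6. At $\theta=2$ the observations are tosses of a coin with uniformly distributed bias. The base measures of Gaffi, Lijoi and Prünster (2025) for $\tau<2$ form a chain of experiments that become strictly more informative as $\tau$ decreases.

For $\tau=1$, formula (15) gives $p_k=n/\{(n+k)(n+k+1)\}$. Thus $n+K$ is distributed as $\lfloor n/U\rfloor$, with $U$ uniform on $(0,1)$. For estimating any square integrable function of the mean under quadratic loss, $n$ observations at unit concentration are worth exactly $\lfloor n/U\rfloor$ coin tosses.

EXAMPLE (Triangular case). The symmetric triangular law on $[0,1]$ is $Q_\alpha$ for $\alpha=\delta_0+\delta_{1/2}+\delta_1$. It is therefore a Dirichlet mean distribution exactly for $\theta\in(0,3]$. Among the Dirichlet priors with this mean distribution, the three-point prior is the least informative at every sample size.

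EXAMPLE (Gaussian case). The standard normal law is a Dirichlet mean distribution for every $\theta>0$, with an Askey–Wimp–Kerov base measure (see Dolera and Favaro, 2026). Since $a_w^2+b_w^2=s^2+t^2+2(1-w)st$, formula (3) says that two posterior draws are bivariate normal with random correlation $1-W\sim\mathrm{beta}(n,\theta)$. If $g$ has coefficients $g_j$ in the orthonormal Hermite basis, then

$$r_{\alpha,n}(g)=\sum_{j\ge1}g_j^2\Big\{1-\frac{(n)_j}{(n+\theta)_j}\Big\}.$$
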